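# Conditional Rules, Independent Sources and a Canonical Default Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wilson asked whether independence assumptions help with rules whose reliability is known only conditionally on the antecedent. We keep the independence assumption of Dempster's Rule and treat the prior reliabilities as unknowns. Take m rules, all allowing contraposition or all forbidding it, which pass the corresponding form of Adams's consistency test. We show that suitable priors always exist, and that they are unique once every conditional reliability is at least $1-4^{-m^2}$. With no other uncertain evidence, letting a common reliability tend to 1 then yields a canonical cumulative default logic. When contraposition is allowed this logic is rational and strictly extends Adams's. High reliability is needed for uniqueness: with a Bayesian prior on worlds, the worst-case threshold is $1-m^{-(1/2+o(1))m}$. At any fixed reliability, approximately solving for the priors is PPAD-hard for rules allowing contraposition.*

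## 1. Introduction

An expert who says that a rule about penguins is 99% reliable is usually reporting how it performs on penguins. Dempster's Rule needs a different number: the reliability of the rule before anything has been observed, and before it has met any conflicting rule.

[Wilson, 90] reads **If $a$ then $c$** : $(\alpha)$ as a certain rule $n\wedge a\to c$ with a hidden antecedent $n$. If $\alpha$ is the prior probability of $n$ and the hidden antecedents are independent, one obtains Dempster-Shafer belief. This copes well with irrelevant information, but preferences for more specific rules must be supplied by hand. If instead $\alpha=P(n\mid a)$ and nothing else is assumed, the limit $\alpha\to1$ gives the logic of [Adams, 75; Pearl, 88]. This prefers specific rules, but cannot conclude that a red bird flies. Wilson closes by asking whether independence assumptions would lead to progress with the second type of rule.

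The closest earlier work is [Benferhat, Saffiotti and Smets, 00]. There each default is an infinitesimal simple support function, and the combination is required to support every default in the limit. This leaves a family of solutions, which is narrowed by a principle of least commitment. Related families of rankings appear in [Kern-Isberner, 01], and [Weydert, 03] constructs a preferred ranking. Maximum entropy [Goldszmidt, Morris and Pearl, 93] selects a single numerical model, by convex optimisation relative to a uniform prior. Without some further assumption, conditional rules do not determine a joint belief function [Black and Laskey, 88].

This paper answers Wilson's question, with independence understood as in Dempster's Rule. Our main result is that, for a coherent set of sufficiently reliable rules, *the conditional reliabilities and independence determine exactly one belief function*. No selection principle is needed. The result holds both for material implications and for inference rules which do not contrapose.

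Section 2 sets up the equations for the priors and proves that they can be solved. Section 3 proves uniqueness. Section 4 takes the limit and obtains the default logic. Section 5 shows what fails for less reliable rules.

## 2. Conditional Rules

### 2.1 Sources of Evidence

Let $W$ be a set of facts and let **If $a_i$ then $c_i$** : $(\alpha_i)$, $i\in[m]=\{1,\dots,m\}$, be rules. All formulae are propositional or closed first order formulae, and $0<\alpha_i<1$. We call $\varepsilon_i=1-\alpha_i$ the *doubt* of rule $i$, and write $\varepsilon=\max_i\varepsilon_i$.

One of two readings is fixed for all the rules.

**(C)** Rules allow contraposition. A *state* is a complete consistent theory containing $W$.

**(N)** Rules do not allow contraposition. A *state* is any consistent, logically closed theory containing $W$.

A state $s$ *violates* rule $i$ if $a_i\in s$ and $c_i\notin s$. Let $V(s)$ be the set of rules it violates.

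Let $T\subseteq[m]$ be the set of rules whose hidden antecedent $n_i$ is false. For a formula $e$, let $K_T(e)$ be the intersection of the states $s$ with $e\in s$ and $V(s)\subseteq T$. It is the inconsistent theory if there are no such states. Thus $K_T(e)$ is the closure of $W\cup\{e\}$ under the rules outside $T$. These act as implications $a_i\to c_i$ under (C), and as inference rules $a_i/c_i$ under (N).

Under the prior probability $\Pr$, each $i$ belongs to $T$ independently, with probability $\delta_i\in(0,1)$. We also allow a *background*. This is a random formula $\theta$, independent of $T$, taking finitely many values with given probabilities $\mu(\theta)>0$. It can represent other evidence, such as uncertain implications with known priors. From now on we consider only states containing some value of $\theta$. We say there is *no background* if $\theta=\top$. The background is *Bayesian* if each value of $\theta$ decides every $a_i$ and $c_i$.

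On learning $e$, Dempster's Rule gives

$$P(\,\cdot\mid e)=\Pr(\,\cdot\mid K_T(\theta\wedge e)\text{ is consistent}),\qquad \mathrm{Bel}(d\mid e)=P\big(d\in K_T(\theta\wedge e)\mid e\big).$$

With a Bayesian background, $P(\,\cdot\mid a_i)$ is the result of ordinary conditioning on $a_i$.

### 2.2 Calibration

**Definition:** $\delta\in(0,1)^m$ is a *calibration* if $P(n_i\mid a_i)$ is defined and equal to $\alpha_i$ for every $i$.

A calibration has $\mathrm{Bel}(c_i\mid a_i)\ge\alpha_i$ for every rule, however strongly other rules oppose it.

### Example

Let $W=\{\text{penguin}\to\text{bird}\}$, with no background, and take the rules

1. **If penguin then ¬flies** : $(\alpha_1)$
2. **If bird then flies** : $(\alpha_2)$
3. **If bird then wings** : $(\alpha_3)$.

Under either reading, learning **bird** never causes conflict, so $\delta_2=\varepsilon_2$ and $\delta_3=\varepsilon_3$. Learning **penguin** forces $1\in T$ or $2\in T$. The remaining equation gives $\delta_1=\varepsilon_1\varepsilon_2/(\alpha_1+\varepsilon_1\varepsilon_2)$. Given **penguin**, therefore,

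$$\mathrm{Bel}(\neg\text{flies})=\alpha_1,\qquad \mathrm{Bel}(\text{flies})=(1-\alpha_1)\alpha_2,\qquad \mathrm{Bel}(\text{wings})=\alpha_3 .$$

The first two values are those obtained in Section 4 of [Wilson, 90] by imposing a priority. In his Nixon example neither antecedent alone causes conflict, so $\delta_i=\varepsilon_i$ and his symmetric values are recovered too. One assumption thus accounts for both examples.

### 2.3 Existence

**Definition:** The rules are *coherent* if for every non-empty $S\subseteq[m]$ there are $i\in S$ and a state $s$ with $a_i\in s$ and $V(s)\cap S=\emptyset$.

Under (C) this is Adams's consistency test.

**Theorem 1:** For either reading and any background, coherent rules have a calibration whatever their reliabilities. Incoherent rules have none if $\sum_i\varepsilon_i<1$.

**Proof:** Let $E_i$ be the event that $K_T(\theta\wedge a_i)$ is consistent. Put $k_i=\Pr(E_i)$ and $y_i=\Pr(E_i\mid i\in T)$. Enlarging $T$ preserves $E_i$, so $k_i\le y_i\le1$. A calibration is a point where every $k_i$ is positive and

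$$F_i(\delta):=\Pr(E_i,\ i\in T)-\varepsilon_i\Pr(E_i)=\delta_iy_i-\varepsilon_ik_i=0\qquad(i\in[m]).\tag{1}$$

Suppose the rules are coherent. Applying the definition repeatedly, number them so that for each $i$ there is a state $s_i$ with

$$a_i\in s_i,\qquad V(s_i)\subseteq\{1,\dots,i-1\}.\tag{2}$$

Then $k_i\ge\mu_0\prod_{j<i}\delta_j>0$, where $\mu_0=\min\mu(\theta)$. The calibrations are the fixed points of the map $\Phi_i=\varepsilon_ik_i/y_i$, and

$$\varepsilon_i\mu_0\prod_{j<i}\delta_j\ \le\ \Phi_i(\delta)\ \le\ \varepsilon_i .\tag{3}$$

Define $\ell_i=\frac12\varepsilon_i\mu_0\prod_{j<i}\ell_j$ and $Q=\prod_i[\ell_i,(1+\varepsilon_i)/2]$. By (3), $\Phi$ maps $Q$ into its interior, so Brouwer's theorem gives a fixed point.

Now suppose that $S$ witnesses incoherence and $\delta$ is a calibration. Let $E=\bigcup_{i\in S}E_i$. A state witnessing $E$ violates some $j\in S$. Then $j\in T$, and the same state witnesses $E_j$. Hence

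$$0<\Pr(E)\le\sum_{j\in S}\varepsilon_jk_j\le\Pr(E)\sum_j\varepsilon_j .\qquad\square$$

The proof gives more for coherent rules. By (3) and induction on $i$, every calibration lies in the interior of $Q$. The map $\mathrm{id}-\Phi$ has Brouwer degree 1 on $Q$. At a zero, its Jacobian differs from

$$J=\big(\partial F_i/\partial\ln\delta_j\big)_{i,j}$$

only by positive diagonal factors. When all zeros are non-degenerate, the degree is the sum of the signs of their Jacobian determinants. So we have:

**(D)** If $\det J>0$ at every calibration, there is exactly one calibration. If $\det J<0$ at some calibration, there is more than one.

One case is easy. Suppose there is no background and each rule is the only one violated by some state, as in the minimal core sets of [Goldszmidt, Morris and Pearl, 93]. Then $y_i=1$, and the partial derivatives of $k_i$ lie in $[0,1]$. So $\Phi$ is an $\ell_1$ contraction if $\sum_i\varepsilon_i<1$, and for coherent rules iterating it finds the unique calibration.

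## 3. Uniqueness

**Theorem 2:** For either reading and any background, a coherent set of $m$ rules has exactly one calibration if every doubt is at most $4^{-m^2}$. If the background is Bayesian, it is enough that every doubt is at most $(64m)^{-m/2}$.

The bounds do not depend on the formulae, on the background probabilities, or on the ratios between the doubts.

The leading terms of the equations do not settle the matter. Under (C), take the rules $\top\to\neg p$, $\top\to\neg q$, $\top\to\neg u$ and two copies of $a\to p\wedge q\wedge u$, all with doubt $\varepsilon$. The last two equations hold to leading order at $\delta_4=\varepsilon^t$, $\delta_5=\varepsilon^{4-t}$ for every $1<t<3$. Small terms decide the solution, so they must be controlled in every direction.

We compare $J$ with a positive definite matrix. Section 3.1 gives the logical fact which makes this possible, and 3.2 makes the comparison. Counting solutions by the sign of a Jacobian is familiar from reaction networks [Craciun, Helton and Williams, 08]. Inequality (6) below is a known bound for weighted least squares [Stewart, 89; Ben-Tal and Teboulle, 90].

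### 3.1 Active Sets

Fix a value of $\theta$ and put

$$I_\theta(T)=\{i\in T: E_i\text{ holds at }(\theta,T)\}.$$

This is a monotone function of $T$. Call $S$ *active for $\theta$* if $I_\theta(S)=S$. Write $\delta^S=\prod_{j\in S}\delta_j$, and let $\mathbf 1_S$ be the indicator vector of $S$.

**Lemma 1:** (i) $E_i$ holds at $(\theta,T)$ if and only if it holds at $(\theta,I_\theta(T))$. In particular $I_\theta(T)$ is active.

(ii) If $g(T)=g(I_\theta(T))$ for all $T$, then the expectation of $g(T)$ is

$$\sum_{S\text{ active}}\hat g(S)\,\delta^S,\qquad\text{where }\ \hat g(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}g(R).$$

**Proof:** (i) Let $s$ be a state containing $\theta\wedge a_i$ with $V(s)\subseteq T$. If $j\in V(s)$ then $a_j\in s$, so $s$ also witnesses $E_j$. Hence $V(s)\subseteq I_\theta(T)$. The converse is monotonicity.

(ii) Möbius inversion gives the formula with the sum over all $S$. Suppose $S$ is not active, and choose $j\in S\setminus I_\theta(S)$. For $R\subseteq S$, the active set $I_\theta(R)$ omits $j$, so

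$$I_\theta(R)=I_\theta(I_\theta(R))\subseteq I_\theta(R\setminus\{j\})\subseteq I_\theta(R).$$

Thus $g(R)=g(R\setminus\{j\})$, and the terms of $\hat g(S)$ cancel in pairs. $\square$

The vector $F$ in (1) is the expectation of $\mathbf 1_{I_\theta(T)}-(\varepsilon_i1_{E_i})_i$. Lemma 1 applies to both terms.

Introduce matrices $A,B,C$ with $m$ rows, and with one column for each pair $(\theta,S)$ such that $S$ is active for $\theta$. The columns are

$$A_{\theta S}=\mathbf 1_S,\qquad B_{\theta S}=\mathbf 1_S+\sum_{R\subsetneq S}(-1)^{|S\setminus R|}\mathbf 1_{I_\theta(R)},\qquad C_{\theta S}=\big(\varepsilon_i\widehat{1_{E_i}}(S)\big)_i .$$

Let $D$ be diagonal with entries $p_{\theta S}=\mu(\theta)\delta^S$. Then $F=\sum p_{\theta S}(B_{\theta S}-C_{\theta S})$, and so

$$J=(B-C)DA^{\mathsf T}.\tag{4}$$

With $\beta=2^m$, the entries of $B$ and $B-C$ have modulus at most $\beta$, and those of $C$ at most $\beta\varepsilon$.

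For a Bayesian background we may take $\beta=1$. Indeed all states containing $\theta$ then violate the same rules and contain the same antecedents. So each indicator being transformed is either zero or of the form $1_{\{Z\subseteq T\}}$, whose transform is $1_{\{S=Z\}}$.

### 3.2 The Sign of the Jacobian

Put $\Delta=m^{m/2}$. By Hadamard's inequality this bounds the determinant of an $m\times m$ matrix with entries in $[-1,1]$.

**Lemma 2:** For coherent rules, $G=ADA^{\mathsf T}$ is positive definite. If

$$\varepsilon\Delta\,(m^23^m+m\beta^m)<1,$$

then $\det J>0$ at every calibration.

**Proof:** With $s_i$ as in (2), the set $V(s_i)\cup\{i\}$ is active for any value of $\theta$ in $s_i$. These sets give a unitriangular submatrix of $A$. So $A$ has rank $m$ and $G$ is positive definite.

For a set $\tau$ of $m$ columns, let $p_\tau$ be the product of their entries in $D$. The minors $\det A_\tau$ are integers, so the Cauchy–Binet formula gives

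$$\sum_\tau p_\tau|\det A_\tau|\le\sum_\tau p_\tau(\det A_\tau)^2=\det G.\tag{5}$$

*Step 1.* For every vector $z$,

$$\|G^{-1}ADz\|_\infty\le\Delta\|z\|_\infty .\tag{6}$$

By Cramer's rule the $i$th coordinate of $G^{-1}ADz$ is $\det(ADZ)/\det G$, where $Z$ is $A^{\mathsf T}$ with its $i$th column replaced by $z$. Each maximal minor of $Z$ has modulus at most $\Delta\|z\|_\infty$. Cauchy–Binet and (5) now give (6).

*Step 2.* We compare $BDA^{\mathsf T}$ with $G$. For $R\subsetneq S\subseteq[m]$ define a vector $z^{RS}$ as follows. For each $\theta$ for which $S$ is active, it has entry $\delta^{S\setminus I_\theta(R)}$ at position $(\theta,I_\theta(R))$. This position exists by Lemma 1(i). All other entries are zero. Then

$$BDA^{\mathsf T}=G+\sum_{R\subsetneq S}(-1)^{|S\setminus R|}\,(ADz^{RS})\,\mathbf 1_S^{\mathsf T}.$$

At a calibration, (3) gives $\delta_j\le\varepsilon$ for all $j$. Since $S\setminus I_\theta(R)$ is non-empty, $\|z^{RS}\|_\infty\le\varepsilon$.

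There are fewer than $3^m$ pairs $(R,S)$. By (6), $G^{-1}BDA^{\mathsf T}$ is the identity plus a real matrix whose entries have modulus at most $3^m\Delta\varepsilon$. The eigenvalues of that matrix have modulus at most $m3^m\Delta\varepsilon<1$. Therefore

$$\det(BDA^{\mathsf T})\ge(1-m3^m\Delta\varepsilon)^m\det G\ge(1-m^23^m\Delta\varepsilon)\det G.$$

*Step 3.* Changing one column at a time and using Hadamard's inequality,

$$|\det(B-C)_\tau-\det B_\tau|\le m\beta^m\Delta\varepsilon$$

for every $\tau$. By (4), Cauchy–Binet and (5),

$$|\det J-\det(BDA^{\mathsf T})|\le m\beta^m\Delta\varepsilon\det G.$$

Together with Step 2 this gives $\det J>0$. $\square$

**Proof of Theorem 2:** For $m=1$, equation (1) is linear and has one solution. For $m\ge2$ we have

$$m^{m/2}\big(m^23^m+m2^{m^2}\big)<4^{m^2}\qquad\text{and}\qquad m^23^m+m<8^m.$$

So Lemma 2 applies in both cases, and (D) finishes the proof. $\square$

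## 4. Default Rules

In this section the rules are coherent, there is no background, and observations $e$ are consistent with $W$.

For a positive vector $r$ write $r(T)=\sum_{i\in T}r_i$. A state containing $e$ is *$r$-minimal for $e$* if it minimises $r(V(s))$ among such states. Following Theorem 7 of [Wilson, 90], a *B-extension* for $e$ is a theory $K_T(e)$ where $T$ is minimal under inclusion subject to $K_T(e)$ being consistent.

Under (C) these are Reiter's extensions for the defaults $\top:(a_i\to c_i)/(a_i\to c_i)$ [Poole, 88]. Under (N) they need not be Reiter extensions, and we do not use Wilson's Theorem 8. For example, with facts $\{\neg q\}$ and rules $\top/p$ and $p/q$, the closure of $\{\neg q\}$ is a B-extension but omits $p$.

### 4.1 Equally Reliable Rules

Give every rule the same doubt $\varepsilon$. By Theorem 2, $\mathrm{Bel}(d\mid e)$ is a well-defined function of $\varepsilon$ near 0. Write $e\mathrel{|\!\sim}d$ if it tends to 1 as $\varepsilon\to0$. By convention, a formula inconsistent with $W$ yields every conclusion.

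**Theorem 3:** For coherent rules with no background, under either reading:

(i) $\mathrm{Bel}(d\mid e)$ converges for every $d$. The limit is the probability that $d$ belongs to a B-extension for $e$, drawn from a distribution which does not depend on $d$.

(ii) There are rationals $r_i\ge1$, depending only on the rules and $W$, such that $e\mathrel{|\!\sim}d$ if and only if $d$ belongs to every state which is $r$-minimal for $e$.

(iii) $a_i\mathrel{|\!\sim}c_i$ for every $i$, and $\mathrel{|\!\sim}$ is cumulative in the sense of [Kraus, Lehmann and Magidor, 90]. Under (C) it is rational [Lehmann and Magidor, 92] and contains all consequences of the rules in Adams's logic.

(iv) Suppose the language is propositional and its atoms fall into two classes, with each rule and each fact using only one class. Let $e_1$ and $d$ use the first class and $e_2$ the second, with $e_1\wedge e_2$ consistent with $W$. Then $e_1\wedge e_2\mathrel{|\!\sim}d$ if and only if $e_1\mathrel{|\!\sim}d$ for the first class of rules and facts alone.

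**Proof:** The equations (1) are polynomial in $(\delta,\varepsilon)$. By Theorem 2 they define $\delta$ as a semialgebraic function of small $\varepsilon>0$. Such a function has a Puiseux expansion at 0 [Bochnak, Coste and Roy, 98]. So

$$\delta_i=(u_i+o(1))\,\varepsilon^{r_i}$$

with $u_i>0$ and $r_i$ rational. By (3), $r_i\ge1$.

The prior probability of $T$ is then $(\prod_{i\in T}u_i+o(1))\varepsilon^{r(T)}$. Hence $P(T\mid e)$ converges. Its limit is positive exactly when $T$ minimises $r(T)$ subject to $K_T(e)$ being consistent. Since $r$ is positive, such sets are minimal under inclusion. This proves (i).

For such a $T$, any state containing $e$ with $V(s)\subseteq T$ has $V(s)=T$ and is $r$-minimal. Every $r$-minimal state arises in this way. This proves (ii).

We have $a_i\mathrel{|\!\sim}c_i$ because $\mathrm{Bel}(c_i\mid a_i)\ge1-\varepsilon$. By (ii), the conclusions from $e$ form a logically closed set containing $e$, and depend on $e$ only up to equivalence. If $e\mathrel{|\!\sim}d$, then $e$ and $e\wedge d$ have the same $r$-minimal states. This is cumulativity. Under (C), (ii) gives a ranked model of the rules. The relation of such a model is rational and closed under Adams's inferences [Lehmann and Magidor, 92]. This proves (iii).

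For (iv), consistent propositional theories on disjoint atoms have a consistent union, which is conservative over each of them. So $K_T(e_1\wedge e_2)$ is consistent exactly when the two separate closures are, and it then contains $d$ exactly when the first does. The two closures are independent under $\Pr$. Hence the equations (1) separate, and the calibration restricts to the unique calibration of the first class. The two beliefs are therefore equal for all small $\varepsilon$. $\square$

### Example Continued

Here $r=(2,1,1)$. Penguins do not fly, penguins have wings, and red birds fly. The last two conclusions are not available in Adams's logic, so the inclusion in (iii) can be strict.

### 4.2 Arbitrary Rates

We can also ask which beliefs tend to 1 however the reliabilities approach 1. Call a positive vector $r$ *admissible* if, for each $i$, no state which is $r$-minimal for $a_i$ violates rule $i$.

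Under (C) these vectors give the c-representations of [Kern-Isberner, 01] with positive real impacts. The relation below is then the corresponding variant of sceptical c-inference [Beierle, Eichhorn and Kern-Isberner, 16]. A link between such rankings and infinitesimal sources is already present in [Benferhat, Saffiotti and Smets, 00].

**Theorem 4:** For coherent rules with no background, under either reading, $\mathrm{Bel}(d\mid e)\to1$ as $(\alpha_1,\dots,\alpha_m)\to(1,\dots,1)$ if and only if, for every admissible $r$, every state which is $r$-minimal for $e$ contains $d$.

**Proof:** Let $r$ be admissible. Put $\delta_i=t^{r_i}$ and let $t\to0$. As in the last proof, $P(T\mid a_i)$ concentrates on the sets $V(s)$ of $r$-minimal states, which omit $i$. So $\delta$ is the calibration for reliabilities tending to 1. If some state which is $r$-minimal for $e$ omits $d$, then $\mathrm{Bel}(d\mid e)$ has a limit below 1.

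Conversely, take a sequence of calibrations with $\varepsilon\to0$ and $\mathrm{Bel}(d\mid e)\le1-\gamma$, where $\gamma>0$. Put $r_i=-\ln\delta_i$ and $\lambda=-\ln(2^m\varepsilon)$, so that $r_i\ge\lambda$.

For any non-empty family of states, the probability that some member has $V(s)\subseteq T$ lies between $\exp(-\min r(V(s)))$ and $2^m$ times this value. So there is a state $s_0$, containing $e$ but not $d$, with

$$r(V(s_0))\le r(V(s))+\ln(2^m/\gamma)\quad\text{for all states } s\ni e.$$

If $s$ violates $i$ then $\delta^{V(s)}\le\varepsilon_ik_i$ by (1). So a state $s_i$ which is $r$-minimal for $a_i$ satisfies

$$r(V(s))\ge r(V(s_i))+\lambda\quad\text{for all } s\text{ violating } i.$$

Pass to a subsequence on which $V(s_0),\dots,V(s_m)$ are constant. We now have a fixed finite system of linear inequalities in $(r,\lambda)$, on whose solutions $\lambda$ is unbounded above. Its homogeneous version therefore has a solution with $\lambda=1$. That $r$ is admissible, and $s_0$ is $r$-minimal for $e$. $\square$

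## 5. Less Reliable Rules

This section uses reading (C). We describe a world by a *profile* $(U,V)$ with $V\subseteq U$. Here $U$ lists the rules whose antecedents hold, and $V$ those which are violated. Any list of profiles can be realised: make the $a_i$ and $c_i$ distinct atoms, and let $W$ be the disjunction of one suitable valuation for each profile.

### 5.1 The Threshold for Uniqueness

**Theorem 5:** There are coherent sets of $m$ rules, with a Bayesian background, which have more than one calibration although every doubt is at most $m^{-(1/2-o(1))m}$. With no background the same holds with $m^{-(1/4-o(1))m}$.

So the exponent in the Bayesian part of Theorem 2 is asymptotically the best possible.

**Proof:** [Alon and Vũ, 97] show that the largest modulus of an entry in the inverse of an invertible $n\times n$ matrix of zeros and ones is $n^{(1/2+o(1))n}$. Take an extremal matrix $M'$ of order $m-1$. Let $u=M'^{-1}\mathbf 1_{\{j\}}$ be a column containing an entry of this modulus $\chi$.

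Some entry of $u$ is at most $-(\chi-1)/m$. This is clear if the extremal entry is negative. Otherwise choose a row of $M'$ having a 1 in that position; the entries of $u$ which it selects sum to 0 or 1.

Put

$$M=\begin{pmatrix}1&0\\ \mathbf 1_{\{j\}}&M'\end{pmatrix},$$

and regard its columns as subsets $S$ of $[m]$. Only the first column contains rule 1. The first column of $M^{-1}$ is $(1,-u)$. So there is a column $S^*$ with $1\notin S^*$ and

$$h:=(M^{-1})_{S^*,1}\ge(\chi-1)/m.$$

Let $\gamma=3/h$, which is below 1 for large $m$.

Take a world with profile $(S,S)$ for each column $S\ne S^*$, and one with profile $(S^*\cup\{1\},S^*)$. Give the world of column $S$ the prior weight $\gamma\eta^{-|S|}$, where $\eta>0$ is small. Add a world $([m],\emptyset)$ of weight 1, which makes the rules coherent. Put $p_S=\gamma\eta^{-|S|}\delta^S$. Up to a positive normalising constant,

$$F_i=(1-\varepsilon_i)\sum_{S\ni i}p_S+(\delta_i-\varepsilon_i)\big(1+1_{\{i=1\}}\,p_{S^*}\big).$$

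Choose the doubts so that $\delta=(\eta,\dots,\eta)$ is a calibration. At this point every $p_S$ equals $\gamma$. As $\eta\to0$, each $\varepsilon_i$ tends to a limit $\bar\varepsilon_i<m\gamma$ in $(0,1)$, and $\bar\varepsilon_1/(1-\bar\varepsilon_1)=\gamma/(1+\gamma)$. The Jacobian of the displayed expression tends to

$$\gamma\,\big(\mathrm{diag}(1-\bar\varepsilon_i)\,M-\bar\varepsilon_1N\big)M^{\mathsf T},$$

where $N$ has a single non-zero entry, a 1 at position $(1,S^*)$. By the formula for a rank one update, its determinant is

$$\gamma^m(\det M)^2\Big(1-\frac{h\gamma}{1+\gamma}\Big)\prod_i(1-\bar\varepsilon_i)<0.$$

For small $\eta$, (D) gives a second calibration, and all doubts are below $3m/h$. This proves the first claim.

To remove the background, fix such an $\eta$. For each of the $m+1$ worlds $w$, introduce a rule $z_w$ and add it to both parts of the profile of $w$. Add one more world, in which just the new rules apply and none is violated. The rules remain coherent.

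Each event $E_{z_w}$ is certain, so the equation for $z_w$ is $\delta_{z_w}=\varepsilon_{z_w}$. Set this doubt to $\xi\mu(w)$. By inclusion and exclusion, the equations for the old rules become polynomials of the form $\xi F_i+O(\xi^2)$. For small $\xi$, the implicit function theorem gives a zero at which their Jacobian determinant is still negative. The full Jacobian is block triangular, so (D) applies again.

There are now $2m+1$ rules, which gives the second bound. An even number of rules is obtained by adding the rule $\top\to\top$. $\square$

### 5.2 Finding a Calibration

At a fixed reliability the equations can express hard fixed point problems. Call $\delta$ a *$\gamma$-calibration* if $|P(n_i\mid a_i)-\alpha_i|\le\gamma$ for all $i$.

**Theorem 6:** For every rational $\alpha\in(0,1)$ there is $\gamma>0$ such that finding a $\gamma$-calibration is PPAD-hard. This holds for coherent rules under (C), all of reliability $\alpha$, with no background and with the worlds listed explicitly. Each event $E_i$ may be taken to depend on a bounded number of sources.

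**Proof:** We reduce from the PPAD-complete problem Pure-Circuit [Deligkas et al., 22]. An instance has a set of nodes, each the output of exactly one gate. Each gate involves three distinct nodes. We must give the nodes values in $\{0,1,\bot\}$ so that:

- a NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and copies an input in $\{0,1\}$ to both outputs.

*Constants.* Let $\varepsilon=1-\alpha$, and choose $\gamma>0$ with $(\varepsilon+\gamma)^2<\varepsilon-\gamma$. For an integer $b$ put

$$o_\pm=\frac{\varepsilon\pm\gamma}{1-(\varepsilon\pm\gamma)},\qquad \zeta_\pm=(\varepsilon\pm\gamma)^b,\qquad q_0=2o_+\zeta_+^2,\qquad q_1=\frac{o_-\zeta_-}{2+o_-}.$$

Fix $b$ so large that $q_0<q_1$.

*Inverters.* An inverter is a rule $j$ together with its own set $Z_j$ of $b$ auxiliary rules. It *fires* if $Z_j\cup\{j\}\subseteq T$. It has a *trigger*, which is an increasing event in the firings of other inverters. The worlds are:

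- one in which just the auxiliary rules apply and none is violated;
- $(Z_j\cup\{j\},Z_j)$ for each inverter $j$;
- $(R\cup\{j\},R\cup\{j\})$ for each minimal set $R$ of rules whose inclusion in $T$ makes the trigger of $j$ occur.

The rules are coherent, as we see by listing the auxiliary rules first.

For an auxiliary rule $z$ the event $E_z$ is certain. So in a $\gamma$-calibration, $\zeta_j:=\delta^{Z_j}$ lies in $[\zeta_-,\zeta_+]$.

For an inverter, $E_j$ holds exactly when $Z_j\subseteq T$, or when $j\in T$ and its trigger occurs. Worlds belonging to other inverters add nothing, since any set $R$ containing $j$ also contains $Z_j$. Hence

$$\frac{\delta_j\,y_j}{(1-\delta_j)\,\zeta_j}\in[o_-,o_+],\qquad y_j=\Pr(Z_j\subseteq T\text{ or the trigger occurs}).$$

If the trigger has probability at most $\zeta_-$, then $y_j\le2\zeta_j$, so $j$ fires with probability $\delta_j\zeta_j\ge q_1$. If the trigger has probability at least $1/2$, then $\delta_j\le2o_+\zeta_j$, so $j$ fires with probability at most $q_0$.

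*Nodes.* Represent a node $v$ by $n$ inverters with a common trigger, and let $q_v$ be their mean firing probability. Give $v$ the value 0 if $q_v\le q_0$, the value 1 if $q_v\ge q_1$, and $\bot$ otherwise.

Put $\rho=(q_1-q_0)/4$, $t_1=q_0+\rho$ and $t_2=q_1-\rho$. Let $H(v,t)$ be the event that at least $tn$ inverters of $v$ fire. Firings are independent under $\Pr$. By Chebyshev's inequality we can fix a constant $n$ so that $\Pr H(v,t)\le\zeta_-/2$ whenever $q_v\le t-\rho$, and $\Pr H(v,t)\ge1/2$ whenever $q_v\ge t+\rho$.

*Gates.* For a NOR gate with inputs $v,v'$, give the output the trigger $H(v,t_1)\cup H(v',t_1)$. The bounds above show that the gate is satisfied.

For a PURIFY gate with input $v$, introduce two intermediate nodes with triggers $H(v,t_1)$ and $H(v,t_2)$. Both negate $v$ if its value is 0 or 1. At least one of them always has value 0 or 1, because $t_1+\rho=t_2-\rho$. Negating each of them, using the threshold $t_1$, gives the two outputs.

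Each gate uses a bounded number of rules and worlds, and every $\gamma$-calibration yields a solution of the circuit. $\square$

## 6. Concluding Comments

Independence assumptions do lead to progress with conditional rules. For coherent and sufficiently reliable rules they determine a single belief function. Without other uncertain evidence, its limit at a common reliability is a default logic which derives preferences between rules and ignores information in a disjoint vocabulary. The proof of uniqueness uses very little about the logic: a state which violates a rule contains that rule's antecedent.

The reliability which guarantees uniqueness in general is extremely high, and Theorem 5 shows that this is unavoidable. The main use of Theorem 2 is therefore to justify the limit. For ordinary numerical values one needs structural conditions, such as the one at the end of 2.3.

Three questions remain open. With no background, the worst-case threshold for the doubts lies between $4^{-m^2}$ and $m^{-(1/4-o(1))m}$, and we have not closed this gap. We have not determined the complexity of finding the exponents in Theorem 3. Finally, our proofs do not cover rule sets in which calibrated rules of the two readings are mixed.
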